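\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Long-Horizon Error of\\ Quantile Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

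\begin{document}
\maketitle

\begin{abstract}
Quantile temporal-difference learning (QTD) is known to converge, but the error of its limit has been understood mainly through upper bounds, of order $H^2/m$ for $m$ quantiles and horizon $H=1/(1-\gamma)$. We determine the leading term of this error exactly as $H\to\infty$, for every finite environment with bounded rewards, whenever $m$ grows at least linearly and subexponentially in $H$. If there are several limit points, the result describes the least and the greatest. The answer is an explicit formula in one function, defined by an average-reward Bellman equation with rounded temporal-difference errors. It shows that the worst-case rate is the true rate in almost every irreducible environment with finitely many outcomes. In these environments QTD needs $m\gg H^{3/2}$ quantiles for Wasserstein accuracy at the scale of the return's fluctuations, and $m\gg H^2$ to recover its variance. With smooth rewards, the learnt distribution can undergo a phase transition in $m/H$. The leading term is caused by the standard quantile levels: moving each by $O(1/m)$ reduces the error in every irreducible environment to order $H^{3/2}\sqrt{\log m}/m$. The proof connects QTD with the homogenisation of Hamilton--Jacobi equations.
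\end{abstract}

\textbf{Keywords:} Reinforcement learning, distributional reinforcement learning, quantile dynamic programming, approximation error, homogenisation.

\section{Introduction}

Distributional reinforcement learning takes the whole distribution of the return as the object to be predicted \citep{bellemare2017,bdr2023}. One of its main algorithms is quantile temporal-difference learning \citep[QTD;][]{dabney2018}, which represents each distribution by $m$ equally weighted particles and trains the $i$th towards the quantile at level $(2i-1)/2m$. Agents built on QTD have flown stratospheric balloons \citep{bellemare2020} and raced simulated cars \citep{wurman2022}, both tasks with long horizons. \citet{rowland2024} proved that tabular QTD converges almost surely to the fixed points of quantile dynamic programming (QDP), and recent work gives sharp rates for estimating these fixed points \citep{cheng2026b,cheng2026c,chengzhang2026}.

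Much less is known about the fixed points themselves. Each bootstrapped update discards information, and the losses accumulate over the horizon $H=1/(1-\gamma)$. For rewards in $[0,1]$, \citet{rowland2024} bound the resulting Wasserstein error by $H^2/2m$, which is vacuous unless $m>H/2$. They improve the bound for environments that become deterministic, show by example that a particle can be trapped at an extreme return, and propose instance-dependent analysis as a direction for research. Three basic questions remain. Is the bound pessimistic for ordinary environments? Which property of an environment determines the error? What does QTD learn when $m$ is comparable to $H$?

In this paper, we answer these questions by computing the long-horizon limit of the fixed points. We associate with each irreducible environment a \emph{speed function} $v$, which gives the reward rate that QDP perceives when its particles have density $\rho$. Unless $v$ is constant, at least a constant multiple of $H$ particles settle at exponentially unlikely returns. Their density is an explicit generalised inverse of $v$, and it determines the leading constants in the errors of the distribution, the value and the variance. Constant $v$ is exceptional. For independent rewards with an atomless law supported on an interval, it requires exact symmetry. We also show that the standard levels, which optimise the known upper bound, are the source of this error.

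Section~\ref{sec:background} gives background. Section~\ref{sec:speed} presents a motivating example and constructs the speed function. The main result is stated and proved in Section~\ref{sec:main}, by showing that the limiting particle count solves a first-order equation in the viscosity sense and then solving that equation. Section~\ref{sec:analysis} draws out the consequences, and Section~\ref{sec:levels} shows how to remove the leading error term.

\section{Background}\label{sec:background}

We fix notation and recall the results on which the analysis builds.

\subsection{Markov Decision Processes and Return Distributions}

Consider a Markov decision process with finite state space $\X$, together with a policy $\pi$. We write $\Prob_x$ and $\E_x$ for probability and expectation from initial state $x$, $(R,X')$ for the first reward and next state, and $P$ for the state transition matrix. Rewards lie in $[0,1]$; any bounded rewards reduce to this case by an affine change of variables. Unless stated otherwise, $P$ is irreducible (possibly periodic) with stationary distribution $d$, and
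\[
\mu=\sum_x d(x)\,\E_x[R]
\]
is the average reward. For $\gamma\in(0,1)$, the return $G=\sum_{t\ge0}\gamma^tR_t$ has law $\eta^\pi(x)$ and mean $V^\pi(x)$ under $\Prob_x$.

Writing $F_\nu$ for the CDF of $\nu$, the Wasserstein-1 distance is $w_1(\nu,\nu')=\int|F_\nu-F_{\nu'}|$, and $\bar w_1$ denotes its maximum over states. The distributional Bellman operator $\mathcal T^\pi$ acts on CDFs as the linear operator
\[
(\cS F)(x,z)=\E_x\big[F\big(X',(z-R)/\gamma\big)\big].
\]
It is a $\gamma$-contraction in $\bar w_1$, with fixed point $\eta^\pi$ \citep[Proposition~4.15]{bdr2023}.

We need two standard consequences of irreducibility. Any $b\in\R^\X$ can be written as $b=d\cdot b+h-Ph$ with $\|h\|_\infty\le C\|b\|_\infty$, where $C$ depends only on $P$. Summation by parts then gives
\begin{equation}\label{eq:poisson}
\|(I-\gamma P)^{-1}b-H\,d\cdot b\|_\infty\le 2C\|b\|_\infty\qquad\text{for all }\gamma .
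\end{equation}
Hence $V^\pi=\mu H+O(1)$, and the temporal-difference error $\Delta=R+\gamma V^\pi(X')-V^\pi(x)$ satisfies $|\Delta|\le D$ for a constant $D$ independent of $\gamma$. Second, $G-V^\pi(x)=\sum_t\gamma^t\Delta_t$ is a sum of martingale differences. Its variance is therefore at most $D^2H$, and the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\Prob_x\big(|G-V^\pi(x)|\ge t\big)\le 2\exp\big(-t^2/(2D^2H)\big).
\end{equation}
The true return thus lies within $O(\sqrt H)$ of $\mu H$ with high probability.

\subsection{Quantile Temporal-Difference Learning and Quantile Dynamic Programming}

A table of particles $\theta\in\R^{\X\times[m]}$ represents the distributions $\eta_\theta(x)=\frac1m\sum_i\delta_{\theta(x,i)}$. Synchronous QTD draws an independent transition $(R_k(x),X_k'(x))$ from every state at step $k$, and sets
\begin{equation}\label{eq:qtd}
\theta_{k+1}(x,i)=\theta_k(x,i)+\alpha_k\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{R_k(x)+\gamma\theta_k(X'_k(x),j)<\theta_k(x,i)\}\Big).
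\end{equation}
Until Section~\ref{sec:levels}, the levels are the standard ones, $\tau_i=(2i-1)/2m$.

Let $F^{-1}_\nu(\tau)=\inf\{z:F_\nu(z)\ge\tau\}$ and $\bar F^{-1}_\nu(\tau)=\inf\{z:F_\nu(z)>\tau\}$ be the least and greatest $\tau$-quantiles of $\nu$. Given $\lambda\in[0,1]^{\X\times[m]}$, one step of QDP replaces each $\theta(x,i)$ by
\[
(1-\lambda(x,i))F_\nu^{-1}(\tau_i)+\lambda(x,i)\bar F_\nu^{-1}(\tau_i),\qquad \nu=(\mathcal T^\pi\eta_\theta)(x).
\]
For any levels in $(0,1)$, this map is monotone in $\theta$ and in $\lambda$, and adding a constant $c$ to $\theta$ adds $\gamma c$ to its output. It is therefore a contraction, with a unique fixed point $\theta^\lambda$. Writing $\theta^0$ and $\theta^1$ for the cases $\lambda\equiv0$ and $\lambda\equiv1$, we have
\begin{equation}\label{eq:order}
0\le\theta^0\le\theta^\lambda\le\theta^1\le H .
\end{equation}
Let $\eta^\lambda$ denote the distributions represented by $\theta^\lambda$, and $V^\lambda$ their means.

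\begin{theorem}[\citealp{rowland2024}, Theorem 8 and Proposition 19]\label{thm:source}
If $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$, then $\inf_\lambda\|\theta_k-\theta^\lambda\|_\infty\to0$ almost surely. Moreover, $\bar w_1(\eta^\lambda,\eta^\pi)\le H^2/2m$ for every $\lambda$.
\end{theorem}

The tables $\theta^\lambda$ are thus what QTD learns from unlimited data, and they are our object of study.

\section{The Speed Function}\label{sec:speed}

We now introduce the quantities in terms of which the limit is expressed.

\subsection{A Motivating Example}

\begin{example}\label{ex:coin}
Take a single state with Bernoulli($p$) rewards, where $1/4<p<1/2$, and suppose $\gamma^{m-1}\ge1/2$. Put $\theta_i=H(1-\gamma^{i-1})$. Then $1+\gamma\theta_i=\theta_{i+1}$, and $\gamma\theta_{i+1}-\theta_i=\gamma^{i-1}+\gamma^i-1>0$ for $i<m$. So the target $\mathcal T^\pi\eta_\theta$ gives mass $(i-p)/m>\tau_i$ to $(-\infty,\theta_i]$. To $(-\infty,\theta_i)$ it gives mass $(i-2p)/m<\tau_i$ if $i\ge2$, and mass $0$ if $i=1$. Hence $\theta=\theta^\lambda$ for all $\lambda$, and QTD converges to $\theta$, which does not depend on $p$.

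With $p=0.4$ and $\gamma=0.99$, the true return has mean $40$ and standard deviation about $3.5$. With $m=32$, QTD learns a value of about $14.1$, and its \emph{largest} particle is about $26.8$. It ranks this policy below one that earns a sure reward of $0.2$ at each step.
\end{example}

This environment has no rare events and no slow mixing. The particles form a slowly varying lattice spread over a distance of order $H$, and we will see that this picture is general.

\subsection{Quantile Dynamic Programming as a Rounded Recursion}

It is convenient to count particles. Let $N_m(x,z)=\#\{i:\theta^0(x,i)\le z\}$, written $N$ when $m$ is clear.

\begin{lemma}\label{lem:count}
We have $N=\lfloor\cS N+1/2\rfloor$, so that for all $x$ and $z$,
\begin{equation}\label{eq:round}
-\tfrac12\le(\cS N)(x,z)-N(x,z)<\tfrac12 .
\end{equation}
Further, if $m'\le m$, then $N_{m'}\le N_m$ and $m'-N_{m'}\le m-N_m$.
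\end{lemma}
\begin{proof}
Apply one step of QDP with $\lambda\equiv0$ to any table, with counting function $\tilde N$. The new $i$th particle at $x$ is at most $z$ exactly when $(\cS\tilde N)(x,z)\ge i-1/2$. So the new counting function is $\lfloor\cS\tilde N+1/2\rfloor$, which proves the first claim. This map is monotone, commutes with adding integers, and does not involve $m$. The two comparisons hold when all particles are at $0$, and are therefore preserved by iteration. They pass to the fixed points for all but finitely many $z$, and then for all $z$ by right-continuity.
\end{proof}

\subsection{A Bellman Equation with Rounding}

The mean of $Y$ is the value of $z$ at which $\E[z-Y]$ crosses zero. We now round $z-Y$ to the half-integer $\lfloor z-Y\rfloor+1/2$ before averaging.

\begin{definition}
The lower and upper \emph{rounded means} of a bounded random variable $Y$ are
\[
\M(Y)=\min\{z:\E\lfloor z-Y\rfloor\ge-\tfrac12\},\qquad
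\bar\M(Y)=\inf\{z:\E\lfloor z-Y\rfloor>-\tfrac12\}.
\]
We write $\M_x$ and $\bar\M_x$ when the expectation is $\E_x$.
\end{definition}

The functional $\M$ is monotone and satisfies $\M(0)=0$ and $\M(Y+c)=\M(Y)+c$ for $c\in\R$. Since $t-1<\lfloor t\rfloor\le t$, we also have $|\M(Y)-\E Y|\le1/2$. Finally, $\bar\M(Y)=-\M(-Y)$, because $\lfloor Y-z\rfloor=-1-\lfloor z-Y\rfloor$ almost surely for all but countably many $z$. The next result is proved in Appendix~\ref{app:speed}.

\begin{proposition}\label{prop:speed}
For each $\rho>0$ there is a unique number $v(\rho)$ for which
\begin{equation}\label{eq:cell}
\rho\,v(\rho)+g(x)=\M_x\big(\rho R+g(X')\big)\qquad\text{for all }x\in\X
\end{equation}
has a solution $g\in\R^\X$. The map $\rho\mapsto\rho v(\rho)$, extended by $0$ at $0$, is non-decreasing and $1$-Lipschitz. In particular $v$ is continuous, with values in $[0,1]$. Moreover, $|v(\rho)-\mu|\le1/(2\rho)$.
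\end{proposition}

We call $v$ the \emph{speed function}. It depends on neither $\gamma$ nor $m$. Using $\bar\M_x$ in Equation~\eqref{eq:cell} defines a second function $\bar v$; equivalently, $1-\bar v$ is the speed function for the rewards $1-R$. With a single state, $v(\rho)=\M(\rho R)/\rho$, which is the least median of $R$ for $\rho<1$ and tends to the mean as $\rho\to\infty$.

The name comes from the following informal picture. The function $\lfloor\rho z-g(x)\rfloor$ counts an infinite lattice of particles with density $\rho$. With $\gamma=1$, the recursion of Lemma~\ref{lem:count} sends it to $\lfloor\rho(z-v(\rho))-g(x)\rfloor$, so the lattice advances by $v(\rho)$. Discounting pulls a particle at $z=Hy$ back by $y$. At a fixed point, the density $\rho$ near $Hy$ should therefore be zero or satisfy $v(\rho)=y$. Since $v$ typically oscillates, this equation has many solutions. The correct one turns out to be the largest solution below a cap, which is set by the number of particles available.

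For $s\in(0,\infty]$, and with $\sup\emptyset=0$, let
\begin{equation}\label{eq:fs}
f_s(y)=\sup\{\rho\in(0,s):v(\rho)=y\},\qquad \cK(s)=\int_\R f_s(y)\dd y .
\end{equation}
The set $\{f_s>r\}$ is the interval $v((r,s))$, so
\begin{equation}\label{eq:mass}
\cK(s)=\int_0^s\Big(\sup_{(r,s)}v-\inf_{(r,s)}v\Big)\dd r .
\end{equation}
Thus $\cK$ is continuous and non-decreasing on $(0,\infty]$, and $\cK(s)\le s$.

\begin{definition}\label{def:density}
The \emph{critical ratio} is $\kappa_c=\cK(\infty)\in[0,\infty]$. For $\kappa\in(0,\infty]$, the \emph{error density} is $q_\kappa=f_s$, where $s$ is any solution of $\cK(s)=\min(\kappa,\kappa_c)$.
\end{definition}

As $f_s$ is non-decreasing in $s$, different solutions give the same $q_\kappa$ almost everywhere. By Equation~\eqref{eq:mass}, $q_\kappa$ vanishes almost everywhere if and only if $v$ is constant.

\section{The Long-Horizon Limit of Quantile Temporal-Difference Learning}\label{sec:main}

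We hold the environment and policy fixed, and let $(\gamma,m)$ run along a sequence with
\begin{equation}\label{eq:regime}
H\to\infty,\qquad m/H\to\kappa\in(0,\infty],\qquad (\log m)/H\to0 .
\end{equation}
The index of the sequence is suppressed. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Condition~\eqref{eq:regime}, for every state $x$, the rescaled error
\[
\cE(x,y)=\frac mH\Big(F_{\eta^0(x)}(Hy)-F_{\eta^\pi(x)}(Hy)\Big)
\]
converges in $L^1(\R)$, as a function of $y$, to
\[
\cE_\kappa(y)=\begin{cases}\ \ \int_{-\infty}^y q_\kappa&\text{if }y<\mu,\\[2pt] -\int_y^\infty q_\kappa&\text{if }y>\mu.\end{cases}
\]
In particular,
\begin{align}
w_1\big(\eta^0(x),\eta^\pi(x)\big)&=\frac{H^2}{m}\Big(\int|y-\mu|\,q_\kappa(y)\dd y+o(1)\Big),\label{eq:w1}\\
V^0(x)-V^\pi(x)&=\frac{H^2}{m}\Big(\int(y-\mu)\,q_\kappa(y)\dd y+o(1)\Big).\label{eq:value}
\end{align}
If $\kappa<\infty$, we also have the weak convergence
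\begin{equation}\label{eq:law}
\frac1m\sum_{i=1}^m\delta_{\theta^0(x,i)/H}\ \longrightarrow\ \frac{q_\kappa(y)}{\kappa}\dd y+\Big(1-\frac{\kappa_c}{\kappa}\Big)_+\delta_\mu .
\end{equation}
The same statements hold for $\theta^1$, with $\bar v$ in place of $v$. If $v=\bar v$, they hold for arbitrary choices of $\lambda$ along the sequence, and hence for all limit points of QTD.
\end{theorem}

No smoothness of the rewards or uniqueness of quantiles is assumed. The true law of $G/H$ converges to $\delta_\mu$, so the whole continuous part of Equation~\eqref{eq:law} is produced by the algorithm. Proposition~\ref{prop:speed} gives $q_\kappa(y)\le1/(2|y-\mu|)$, so the constant in Equation~\eqref{eq:w1} is at most $(\sup v-\inf v)/2\le1/2$, consistent with Theorem~\ref{thm:source}.

The proof has three steps. We extract a limit of the particle counts, derive an equation for it, and solve the equation.

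\subsection{Compactness of the Particle Counts}

If $\kappa<\infty$, let $\Omega=\R$ and $u(x,y)=N(x,Hy)/H$. If $\kappa=\infty$, an unbounded mass gathers at $\mu$, so we count inwards from each end: let $\Omega=\R\setminus\{\mu\}$ and $u(x,y)=(N(x,Hy)-m\mathbf 1\{y>\mu\})/H$. The following is proved in Appendix~\ref{app:compact}.

\begin{proposition}\label{prop:compact}
(a) The function $\cE(x,\cdot)$ vanishes outside $[0,1]$. For all $\gamma$ and $m$, whether or not $P$ is irreducible, and for every Borel set $A$ of measure $a\in(0,1]$,
\[
\int_A|\cE(x,y)|\dd y\le\frac a2\Big(2+\log\frac1a\Big).
\]
(b) Under Condition~\eqref{eq:regime}, every subsequence has a further subsequence along which the functions $u(x,\cdot)$, $x\in\X$, converge to a common limit $n:\Omega\to\R$ at its continuity points. The limit is right-continuous and non-decreasing on each component of $\Omega$.
\end{proposition}

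\subsection{The Limiting Equation}

The lattice picture suggests that $v(n'(y))=y$ wherever $n'(y)>0$. The limit $n$ can have corners and jumps, so we prove this equation in the viscosity sense \citep{crandall1983}. The argument adapts the perturbed test function method of \citet{evans1989}.

\begin{proposition}\label{prop:viscosity}
Let $n$ be a limit as in Proposition~\ref{prop:compact}, let $y_0\in\Omega$, and let $\varphi$ be continuously differentiable near $y_0$, with $\varphi'(y_0)=\rho>0$.

(a) If $y\mapsto n(y-)-\varphi(y)$ has a local minimum at $y_0$, then $y_0\le v(\rho)$.

(b) If $y\mapsto n(y)-\varphi(y)$ has a local maximum at $y_0$, then $y_0\ge v(\rho)$.
\end{proposition}
\begin{proof}
(a) After subtracting $(y-y_0)^2$ from $\varphi$, we may assume that $y_0$ is the unique minimiser on a compact interval $W\subset\Omega$ centred at $y_0$. Let $g$ solve Equation~\eqref{eq:cell} for this $\rho$. For each term of the subsequence, choose $(x,y)\in\X\times W$ at which
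\[
u(x,y)-\varphi(y)+g(x)/H
\]
is within $H^{-2}$ of its infimum.

These points satisfy $y\to y_0$. Indeed, evaluating at continuity points of $n$ just below $y_0$ shows that the infima have limit superior at most $n(y_0-)-\varphi(y_0)$. If $y\to y_*$ along a further subsequence, monotonicity of $u$ shows that their limit inferior is at least $n(y_*-)-\varphi(y_*)$. Hence $y_*=y_0$.

Put $z=Hy$, $z'=(z-R)/\gamma$ and $y'=z'/H$, so that $y'-y=(y-R)/(\gamma H)$. Uniformly over $R\in[0,1]$, we eventually have $y'\in W$, and $H(\varphi(y')-\varphi(y))\to\rho(y_0-R)$. Fix $\delta>0$, and write $t=\rho y_0+g(x)$ and $Y=\rho R+g(X')$. Comparing $(x,y)$ with $(X',y')$ gives, for large $H$,
\[
N(X',z')-N(x,z)\ \ge\ H\big(\varphi(y')-\varphi(y)\big)-g(X')+g(x)-H^{-1}\ >\ t-\delta-Y .
\]
The left-hand side is an \emph{integer}, so it is at least $\lfloor t-\delta-Y\rfloor+1$. By Equation~\eqref{eq:round}, its expectation is less than $1/2$. Hence $\E_x\lfloor t-\delta-Y\rfloor<-1/2$, and so
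\[
t-\delta<\M_x(Y)=\rho v(\rho)+g(x).
\]
Thus $\rho y_0-\delta<\rho v(\rho)$, and we let $\delta\downarrow0$.

(b) Add $(y-y_0)^2$ to $\varphi$ and choose approximate maximisers. They converge to $y_0$ by the same reasoning, using continuity points just above $y_0$. This time $N(X',z')-N(x,z)\le\lfloor t+\delta-Y\rfloor$, and Equation~\eqref{eq:round} gives $\E_x\lfloor t+\delta-Y\rfloor\ge-1/2$. Hence $t+\delta\ge\M_x(Y)$, that is, $\rho y_0+\delta\ge\rho v(\rho)$.
\end{proof}

\subsection{Solving the Limiting Equation}

The two inequalities of Proposition~\ref{prop:viscosity} force the density of $n$ to be unimodal, and this selects one branch of the inverse of $v$. The details are in Appendix~\ref{app:identify}.

\begin{proposition}\label{prop:identify}
Let $n$ be a limit as in Proposition~\ref{prop:compact}, and let $\nu$ be its Stieltjes measure on $\Omega$. Then $\nu$ has density $q_\kappa$ on $\R\setminus\{\mu\}$. If $\kappa<\infty$, then also $\nu(\{\mu\})=(\kappa-\kappa_c)_+$.
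\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:identify}, all subsequential limits agree, so the whole sequence converges. For $\kappa<\infty$, this gives Equation~\eqref{eq:law}. For every $\kappa$, it gives $N(x,Hy)/H\to\cE_\kappa(y)$ when $y<\mu$, and $(N(x,Hy)-m)/H\to\cE_\kappa(y)$ when $y>\mu$. Since $\log m=o(H)$, Equation~\eqref{eq:azuma} implies
\begin{equation}\label{eq:tail}
m\,\big|F_{\eta^\pi(x)}(Hy)-\mathbf 1\{y>\mu\}\big|\to0\qquad\text{for }y\ne\mu .
\end{equation}
So $\cE(x,y)\to\cE_\kappa(y)$ for all $y\neq\mu$. Proposition~\ref{prop:compact}(a) gives uniform integrability, and the convergence therefore holds in $L^1$. The left-hand sides of Equations~\eqref{eq:w1} and~\eqref{eq:value} equal $\frac{H^2}m\int|\cE(x,\cdot)|$ and $-\frac{H^2}m\int\cE(x,\cdot)$, and Fubini's theorem gives the stated limits.

The table $H-\theta^1(x,m+1-i)$ is the least fixed point for the rewards $1-R$, whose speed function is $1-\bar v$. This yields the claims for $\theta^1$. The last claim follows from $F_{\eta^1(x)}\le F_{\eta^\lambda(x)}\le F_{\eta^0(x)}$, a consequence of Equation~\eqref{eq:order}.
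\end{proof}

\subsection{Extension to Reducible Chains}

For general $P$, Theorem~\ref{thm:main} applies within each recurrent class $c$, giving a limit $\cE_\kappa^c$. If $p_c(x)$ is the probability of reaching $c$ from $x$, then
\[
\cE(x,\cdot)\to\sum_cp_c(x)\,\cE^c_\kappa\qquad\text{in }L^1(\R).
\]
To see this, fix $t$ and iterate Equation~\eqref{eq:U} of Appendix~\ref{app:compact} $t$ times. Up to an $L^1$ error of $t/2H$, this expresses $\cE(x,y)$ as $\E_x[\cE(X_t,Y_t(y))]$, where $Y_t(y)=\gamma^{-t}(y-H^{-1}\sum_{l<t}\gamma^lR_l)$. The affine maps $Y_t$ tend to the identity, uniformly in the rewards, so on the event $\{X_t\in c\}$ the integrand tends to $\cE^c_\kappa$ in $L^1$. By Proposition~\ref{prop:compact}(a) with $a=1$, the event that $X_t$ is transient contributes at most its probability. Now let $t\to\infty$.

The leading error term is thus determined for every finite environment. We now return to the irreducible case.

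\section{Analysis of the Limit}\label{sec:analysis}

\subsection{The Worst-Case Rate Is Typical}

By Theorem~\ref{thm:main}, the error of $\theta^0$ has exact order $H^2/m$ if and only if $v$ is not constant. The next result, proved in Appendix~\ref{app:generic}, shows that this is the usual situation.

\begin{proposition}\label{prop:generic}
(a) For each state, fix a finite set of possible outcomes $(r,x')$. Suppose that the resulting directed multigraph is strongly connected and has two cycles with different average rewards. Then for Lebesgue-almost every assignment of probabilities to the outcomes, $v=\bar v$ and $v$ is not constant.

(b) Suppose there is one state, and the reward law is atomless and its support is an interval. Then $v=\bar v$, and $v$ is constant if and only if the reward law is symmetric.
\end{proposition}

The speed function also gives sharp answers to the question of how many quantiles are needed. Recall that the true return is $O(H)$, with standard deviation $O(\sqrt H)$ and variance $O(H)$. The following is proved in Appendix~\ref{app:thresholds}.

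\begin{corollary}\label{cor:thresholds}
Suppose $v=\bar v$ is not constant, $H\to\infty$ and $\liminf m/H>0$. Then for every state $x$ and any choices of $\lambda$,
\begin{align*}
w_1(\eta^\lambda(x),\eta^\pi(x))=o(H)&\iff m/H\to\infty,\\
w_1(\eta^\lambda(x),\eta^\pi(x))=o(\sqrt H)&\iff m/H^{3/2}\to\infty,\\
\Var\eta^\lambda(x)-\Var\eta^\pi(x)=o(H)&\iff m/H^2\to\infty .
\end{align*}
Under Condition~\eqref{eq:regime}, QTD overestimates the variance, by an amount of exact order $H^3/m$.
\end{corollary}

\subsection{Qualitative Analysis of the Limit Law}

The limit in Equation~\eqref{eq:law} changes character at $\kappa=\kappa_c$. For $\kappa\le\kappa_c$ it has no atom, so only a vanishing fraction of the particles lie within $o(H)$ of the true value. For $\kappa>\kappa_c$, the error density is saturated at $f_\infty$. About $\kappa_cH$ particles are then misplaced, and the rest lie within $o(H)$ of the true value. Beyond this point, adding quantiles reduces the weight of the misplaced particles but leaves their number unchanged to leading order. For smooth rewards, the critical ratio is finite (Appendix~\ref{app:critical}).

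\begin{proposition}\label{prop:critical}
Suppose that, conditionally on each possible transition $(x,x')$, the reward has a density whose total variation on $\R$ is at most $L$. Then $|v(\rho)-\mu|\le L/(8\rho^2)$ and $\kappa_c\le\sqrt L$.
\end{proposition}

For instance, one state with reward density $2r$ on $[0,1]$ has $0<\kappa_c\le2$, so both phases occur. For discrete rewards, the limit can sometimes be written in closed form.

\begin{example}
For one state with Bernoulli($p$) rewards, $kv(k)=\lceil pk-1/2\rceil$ at integers $k$. These values increase in steps of $0$ or $1$, so by Proposition~\ref{prop:speed}, $\rho v(\rho)$ is their linear interpolation. When $1/4<p<1/2$, we get $v=0$ on $(0,1]$ and $v(\rho)=1-1/\rho$ on $[1,2]$. For $\kappa\le\log2$ this gives $q_\kappa(y)=1/(1-y)$ on $(0,1-e^{-\kappa})$, which is the limiting density of the particles in Example~\ref{ex:coin}.

For a fair coin, $v(\rho)=j/\rho$ on $[2j,2j+1]$ and $v(\rho)=1-(j+1)/\rho$ on $[2j+1,2j+2]$. Hence
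\[
f_\infty(y)=\frac{\#\{j\ge0:j/(2j+1)\le y\}}{1-y}\quad\text{on }(0,1/2),
\]
and $f_\infty=0$ outside $[0,1/2]$. Here $\kappa_c=\infty$. Integrating term by term and using Wallis' formula,
\[
\int\big|y-\tfrac12\big|f_\infty(y)\dd y=\frac12\sum_{j\ge0}\Big(\frac1{2j+1}-\log\frac{2j+2}{2j+1}\Big)=\frac{\gamma_{\mathrm E}+\log(4/\pi)}4\approx0.205,
\]
where $\gamma_{\mathrm E}$ is Euler's constant. So when $\kappa=\infty$, the least fixed point underestimates the value by about $0.205\,H^2/m$. By symmetry, the greatest overestimates it by the same amount.
\end{example}

\section{Removing the Leading-Order Error}\label{sec:levels}

The standard levels minimise the upper bound of \citet[Remark~20]{rowland2024}. They also make the recursion of Lemma~\ref{lem:count} commute with adding integers, so that nothing in the projection draws the outer particles towards the centre. Moving the levels slightly inwards supplies such a force.

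\begin{theorem}\label{thm:levels}
Consider any finite environment, not necessarily irreducible, in which $|\Delta|\le D$ almost surely at every state. Suppose the levels satisfy
\begin{equation}\label{eq:inward}
\frac i{m+2}\le\tau_i\le\frac{i+1}{m+2},\qquad i=1,\dots,m .
\end{equation}
Then for all $\gamma$, $m$ and $\lambda$,
\[
\bar w_1(\eta^\lambda,\eta^\pi)\le10\,D\,\frac{H^{3/2}}m\sqrt{\log m+\frac{2H}m}.
\]
With step sizes as in Theorem~\ref{thm:source}, $\limsup_k\bar w_1(\eta_{\theta_k},\eta^\pi)$ is almost surely at most twice this bound.
\end{theorem}

These levels differ from the standard ones by at most $3/(2m)$. They include $\tau_i=i/(m+1)$. They also include $\tau_i=(2i+1)/(2m+4)$, which amounts to running standard QTD with $m+2$ particles and leaving the first and last out of every target and prediction. Suppose $v=\bar v$ is not constant and Condition~\eqref{eq:regime} holds. Then the error with the standard levels is larger than with these by a diverging factor, of order at least $\sqrt{H/\log m}$.

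\begin{proof}
Let $\zeta(x,i)=\theta^\lambda(x,i)-V^\pi(x)$, so that $\zeta(x,i)$ lies between the least and greatest $\tau_i$-quantiles of $\Delta+\gamma\zeta(X',J)$, where $J$ is independent and uniform on $[m]$. Put $k_i=m+1-i$, and fix $a>0$. Let $(x,i)$ maximise $\gamma\zeta(x,i)+a\log k_i$, and put $y=(1-\gamma)\zeta(x,i)$.

By maximality, $\Delta+\gamma\zeta(X',j)\ge\zeta(x,i)$ implies $k_j\le k_ie^{(\Delta-y)/a}$. So at most $k_ie^{(\Delta-y)/a}$ indices $j$ have this property. Their expected number is at least $m(1-\tau_i)\ge mk_i/(m+2)$. Since $\E_x\Delta=0$, Hoeffding's lemma gives $\E_xe^{\Delta/a}\le e^{D^2/(2a^2)}$, and hence $y\le D^2/(2a)+2a/m$. It follows that
\[
\max\gamma\zeta\ \le\ \gamma Hy+a\log m\ \le\ \frac{HD^2}{2a}+a\ell,\qquad\text{where }\ell=\log m+\frac{2H}m\ge1 .
\]
Optimising over $a$, and arguing symmetrically from $\tau_i\ge i/(m+2)$, we obtain $\gamma\|\zeta\|_\infty\le B:=D\sqrt{2H\ell}$.

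The target $\nu=(\mathcal T^\pi\eta^\lambda)(x)$ and its quantiles therefore lie within $B+D$ of $V^\pi(x)$. If exactly $j$ particles at $x$ are at most $z$, then $\tau_j\le F_\nu(z)\le\tau_{j+1}$, with $\tau_0=0$ and $\tau_{m+1}=1$. Both $F_\nu(z)$ and $j/m$ then lie in $[j/(m+2),(j+2)/(m+2)]$. Thus $\bar w_1(\eta^\lambda,\mathcal T^\pi\eta^\lambda)\le4(B+D)/(m+2)$. By contractivity of $\mathcal T^\pi$,
\[
\bar w_1(\eta^\lambda,\eta^\pi)\le\frac{4H(B+D)}{m+2}\le\frac{4(\sqrt2+1)DH\sqrt{H\ell}}m ,
\]
which gives the first claim.

Appendix~\ref{app:sa} shows that, almost surely, the iterates are bounded and each limit point $\theta$ satisfies $\theta^0\le\theta\le\theta^1$. The CDFs of $\eta_\theta$ then lie between those of $\eta^1$ and $\eta^0$, so $\bar w_1(\eta_\theta,\eta^\pi)\le\bar w_1(\eta^0,\eta^\pi)+\bar w_1(\eta^1,\eta^\pi)$.
\end{proof}

\section{Related Work}

\emph{Approximation error of quantile methods.} \citet{dabney2018} introduced QTD and its levels. \citet{rowland2019} showed that the quantile fixed point need not have the correct mean, and gave an error bound of order $H^2/m$. The closest work is that of \citet{rowland2024}, who prove the bound in Theorem~\ref{thm:source} and trace an approximation artefact to a particle that backs up from itself. Theorem~\ref{thm:main} describes the collective form of this artefact, and our proof of Proposition~\ref{prop:generic}(a) follows cycles in the manner of their back-up diagrams. \citet{rowland2023} bound the value error for bounded and sub-Gaussian rewards, and observe large biases for small $m$ in experiments. We are not aware of earlier published work identifying the long-horizon limit law or the leading constant.

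\emph{Statistical analysis of QTD.} \citet{cheng2026a} and \citet{chengzhang2026} study model-based estimation of the quantile fixed point. \citet{cheng2026b,cheng2026c} give finite-sample bounds for QTD and for a variant with rank-dependent step sizes. Those bounds control the distance from an estimate to the fixed point, while ours concern the distance from the fixed point to the truth.

\emph{Homogenisation and rounded dynamics.} Equation~\eqref{eq:cell} plays the role of the cell problem of \citet{lions1987}, and we solve it by their vanishing-discount method. Proposition~\ref{prop:viscosity} uses ideas of \citet{evans1989} and \citet{barles1991}. \citet{forcadel2012} derive Hamilton--Jacobi limits for monotone particle chains of Frenkel--Kontorova type. Our recursion is discontinuous and its limit can have an atom, even of infinite mass, so we give a direct proof. The expansion in propagated rounding errors used for Proposition~\ref{prop:compact}(a) is familiar from discrete load balancing \citep{rabani1998}.

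\emph{Choice of levels.} Both $(2i-1)/2m$ and $i/(m+1)$ are classical plotting positions \citep{hyndman1996}. \citet{kuznetsov2020} drop the largest atoms from quantile targets, with the different aim of countering overestimation in control.

\section{Conclusion}

We have determined the leading long-horizon error of the limit points of QTD. It is governed by a single function of the environment, obtained from a Bellman equation with rounding. The known worst-case rate is typically attained, and the particles responsible form an explicit profile far from the true return. A small change of levels removes this profile at no computational cost.

Several questions remain open. Theorem~\ref{thm:main} gives no rate of convergence, and it does not identify the order of the error when $v$ is constant. We do not know whether the rate in Theorem~\ref{thm:levels} is the best achievable by a choice of levels. Finally, our results concern tabular policy evaluation with the quantile loss. Extending them to control, to the Huber quantile loss and to function approximation would show how much of this error is present in large-scale agents.

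\appendix

\section{Proofs}

This appendix contains the arguments deferred from the main text.

\subsection{Proof of Proposition~\ref{prop:speed}}\label{app:speed}

For $\rho\ge0$, let $(\cB_\rho g)(x)=\M_x(\rho R+g(X'))$. This operator is monotone and commutes with adding constants, so it is non-expansive in $\|\cdot\|_\infty$. For $\beta\in(0,1)$, let $g_\beta$ be the fixed point of the contraction $g\mapsto\cB_\rho(\beta g)$. Since $|\M(Y)-\E Y|\le1/2$, we have $g_\beta=b_\beta+\beta Pg_\beta$ for some $b_\beta$ with $\|b_\beta\|_\infty\le\rho+1/2$. By Equation~\eqref{eq:poisson}, $g_\beta=c_\beta/(1-\beta)+\tilde g_\beta$, where the scalar $c_\beta=d\cdot b_\beta$ and the vector $\tilde g_\beta$ are bounded uniformly in $\beta$. The fixed-point equation becomes $c_\beta+\tilde g_\beta=\cB_\rho(\beta\tilde g_\beta)$. A convergent subsequence as $\beta\uparrow1$ gives a solution of $c+g=\cB_\rho g$.

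For any such solution, $\cB_\rho^tg=g+tc$, so non-expansiveness gives $\cB_\rho^t0/t\to c$. Hence $c=c(\rho)$ is unique, and we set $v(\rho)=c(\rho)/\rho$. Clearly $c(0)=0$. For $\rho\le\rho'$ we have $\cB_\rho\le\cB_{\rho'}\le\cB_\rho+\rho'-\rho$, and iterating gives $0\le c(\rho')-c(\rho)\le\rho'-\rho$. Finally, averaging Equation~\eqref{eq:cell} under $d$ and using $dP=d$ gives
\begin{equation}\label{eq:average}
\rho\,(v(\rho)-\mu)=\sum_xd(x)\big(\M_x(Y)-\E_xY\big),\qquad Y=\rho R+g(X').
\end{equation}
The right-hand side is at most $1/2$ in absolute value.\qed

\subsection{Proof of Proposition~\ref{prop:compact}}\label{app:compact}

(a) Both $\eta^0(x)$ and $\eta^\pi(x)$ are supported on $[0,H]$, which gives the first claim. Let $U(x,z)=N(x,z)-mF_{\eta^\pi(x)}(z)$, so that $\cE(x,y)=U(x,Hy)/H$. Let $\xi=N-\cS N$. Since $\cS$ fixes the CDFs of $\eta^\pi$,
\begin{equation}\label{eq:U}
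U=\xi+\cS U .
\end{equation}
By Equation~\eqref{eq:round}, $|\xi|\le1/2$. Also $\xi(x,\cdot)$ vanishes outside $[0,H]$, because $\mathcal T^\pi\eta^0$ is supported there too. The operator $\cS$ does not increase the supremum norm, and it contracts the norm $\max_x\|F(x,\cdot)\|_{L^1}$ by the factor $\gamma$. So $U=\sum_{t\ge0}\cS^t\xi$ in $L^1$, with $|\cS^t\xi|\le1/2$ and $\|(\cS^t\xi)(x,\cdot)\|_{L^1}\le\gamma^tH/2$. Consequently,
\[
\int_A|\cE(x,y)|\dd y=\frac1{H^2}\int_{HA}|U(x,z)|\dd z\le\frac1{2H}\sum_{t\ge0}\min(a,\gamma^t).
\]
For $T=\lceil H\log(1/a)\rceil$ we have $\gamma^T\le a$. The sum is thus at most $aT+aH\le aH(2+\log(1/a))$.

(b) The functions $u(x,\cdot)$ are non-decreasing on each component of $\Omega$. If $\kappa<\infty$, they are uniformly bounded. If $\kappa=\infty$ and $y<y_1<\mu$, then part (a) and Equation~\eqref{eq:tail}, which depends only on Equation~\eqref{eq:azuma}, give
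\[
0\le(y_1-y)\,u(x,y)\le\int_y^{y_1}u(x,\cdot)\le\|\cE(x,\cdot)\|_{L^1}+o(1)\le1+o(1).
\]
The same argument bounds $-u$ to the right of $\mu$. Helly's selection theorem now provides a subsequence with right-continuous limits $n(x,\cdot)$.

Let $y\in\Omega$ be a continuity point of all these limits. For large $H$, Equation~\eqref{eq:round} gives $|u(x,y)-\E_xu(X',y')|\le1/(2H)$, where $y'=y+(y-R)/(\gamma H)$ tends to $y$ uniformly in $R$. Hence $n(\cdot,y)=Pn(\cdot,y)$. By irreducibility, $n(x,y)$ does not depend on $x$, and right-continuity extends this to every $y\in\Omega$.\qed

\subsection{Proof of Proposition~\ref{prop:identify}}\label{app:identify}

Write $\Leb$ for Lebesgue measure. The measure $\nu$ is carried by $[0,1]$ and is finite outside every neighbourhood of $\mu$. If $\kappa<\infty$, its total mass is $\kappa$.

\emph{Unimodality.} Fix $\rho>0$, and consider an open interval contained in $\Omega\cap(v(\rho),\infty)$. On it, $n(y-)-\rho y$ is lower semicontinuous, and has no local minimum by Proposition~\ref{prop:viscosity}(a). Its minimum over any compact subinterval is therefore attained at an endpoint. So the function is quasi-concave: it is first non-decreasing and then non-increasing, where either part may be empty. In other words, on this interval $\nu\ge\rho\Leb$ to the left of some point, and $\nu\le\rho\Leb$ to the right of it. In the same way, Proposition~\ref{prop:viscosity}(b) shows that on an open interval contained in $\Omega\cap(-\infty,v(\rho))$, we have $\nu\le\rho\Leb$ to the left of some point, and $\nu\ge\rho\Leb$ to the right of it.

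\emph{Existence of a density.} Let $\mu<y_1<y_2$. Choose $\rho$ so large that $v(\rho)<y_1$ and $\rho(y_2-y_1)>\nu((y_1,\infty))$. Then $\nu\ge\rho\Leb$ cannot hold throughout $(y_1,y_2)$, so by unimodality $\nu\le\rho\Leb$ on $(y_2,\infty)$. The left side of $\mu$ is symmetric. Thus $\nu$ has a locally bounded density $f$ on $\R\setminus\{\mu\}$.

\emph{The equation holds almost everywhere.} Suppose $n$ is differentiable at $y_0\neq\mu$, with derivative $\rho>0$. There is a continuous non-decreasing function $\omega$ with $\omega(0)=0$ such that $|n(y_0+t)-n(y_0)-\rho t|\le|t|\,\omega(|t|)$ for small $t$. The functions
\[
\varphi_\pm(y_0+t)=n(y_0)+\rho t\pm\int_0^{2|t|}\omega
\]
are continuously differentiable, have slope $\rho$ at $y_0$, and touch $n$ there from above and below. Proposition~\ref{prop:viscosity} gives $v(\rho)=y_0$. Hence
\begin{equation}\label{eq:ae}
v(f(y))=y\qquad\text{for almost every }y\text{ with }f(y)>0 .
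\end{equation}

\emph{The case $\kappa<\infty$.} Here $\Omega=\R$. By unimodality, for each $\rho>0$ there is a compact interval $I_\rho$ containing $v(\rho)$, possibly a single point, such that $\nu\ge\rho\Leb$ on $I_\rho$ and $\nu\le\rho\Leb$ on its complement. Let
\[
s=\inf\{\rho>0:\nu\le\rho\Leb\text{ on }\R\}\in(0,\infty].
\]
We claim that $I_\rho\subseteq I_r$ whenever $0<r<\rho<s$. First suppose $I_\rho$ is a single point. Since $\rho<s$, that point is an atom of $\nu$, and every atom lies in $I_r$. Now suppose $I_\rho$ has positive length. If $I_\rho\setminus I_r$ were non-empty, it would have positive measure, and on it we would have $\rho\Leb\le\nu\le r\Leb$. This is impossible, and the claim follows.

Consequently, for $0<r<s$, the set $\{f_s>r\}=v((r,s))$ is contained in $I_r$, where $f\ge r$ almost everywhere. Letting $r$ range over the rationals gives $f\ge f_s$ almost everywhere. For the reverse inequality, note that $f\le s$ almost everywhere. By Equation~\eqref{eq:ae}, $f\le f_s$ almost everywhere on $\{f<s\}$. The set $\{f=s\}$ is null: this is clear if $s=\infty$, and otherwise Equation~\eqref{eq:ae} confines almost all of it to the point $v(s)$. Thus $f=f_s$ almost everywhere.

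If $\nu(\{\mu\})=0$, then $\cK(s)=\kappa$, and so $\kappa\le\kappa_c$. If $\nu(\{\mu\})>0$, then $s=\infty$ and $\nu(\{\mu\})=\kappa-\kappa_c$. In both cases $f=q_\kappa$ and $\nu(\{\mu\})=(\kappa-\kappa_c)_+$. This limit does not depend on the subsequence, so for finite $\kappa$ the whole sequence converges.

\emph{The case $\kappa=\infty$.} Equation~\eqref{eq:ae} gives $f\le f_\infty=q_\infty$ almost everywhere. Fix $\kappa'\in(0,\infty)$ and put $m'=\lceil\kappa'H\rceil$, which is eventually at most $m$. The comparisons in Lemma~\ref{lem:count}, together with the previous case applied to $m'$, give
\[
\int_{-\infty}^yf\ge\int_{-\infty}^yq_{\kappa'}\quad(y<\mu),\qquad\int_y^\infty f\ge\int_y^\infty q_{\kappa'}\quad(y>\mu).
\]
As $\kappa'\to\infty$, $q_{\kappa'}$ increases to $f_\infty$ almost everywhere. Indeed, if $\kappa_c<\infty$ the two agree once $\kappa'\ge\kappa_c$, and otherwise the cap in Definition~\ref{def:density} satisfies $s\ge\cK(s)=\kappa'$. So both inequalities hold with $f_\infty$ in place of $q_{\kappa'}$. The integrals of $f$ are finite and $f\le f_\infty$, so $f=f_\infty$ almost everywhere.\qed

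\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

By definition, $\M(Y)=\bar\M(Y)$ unless $\E\lfloor z-Y\rfloor=-1/2$ for all $z$ in some open interval. Also, $v(\rho)\to\mu$ as $\rho\to\infty$, so $v$ is constant exactly when $v\equiv\mu$.

(a) For $Y=\rho R+g(X')$, the number $\E_x\lfloor z-Y\rfloor$ is an integer combination of the outcome probabilities at $x$. Each such combination equals $-1/2$ only on a null subset of the simplex, and there are countably many of them. Hence $v=\bar v$ for almost every assignment.

Now take $\rho=1$. The step function $z\mapsto\E_x\lfloor z-Y\rfloor$ jumps at $\M_x(Y)$. So each state $x$ has an outcome $(r,x')$ with
\[
v(1)+g(x)\in r+g(x')+\mathbb Z .
\]
Following these outcomes leads to a cycle, with rewards $r_1,\dots,r_l$ say. Summing around it gives $l\,v(1)\in r_1+\dots+r_l+\mathbb Z$. Thus $v(1)$ belongs to a countable set that does not depend on the probabilities.

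On the other hand, $\mu$ is a rational function of the positive probabilities. It approaches the average reward of any given simple cycle when the probabilities concentrate on that cycle and on paths leading to it. Every cycle decomposes into simple cycles, so the hypothesis implies that $\mu$ is not constant. Each of its level sets is therefore null, and $\mu\ne v(1)$ for almost every assignment.

(b) If $\E\lfloor z-\rho R\rfloor$ is constant for $z$ in an open interval $O$, then the support of $\rho R$ avoids $O+\mathbb Z$. This support is an interval, so for $z\in O$ the variable $\lfloor z-\rho R\rfloor$ is almost surely a fixed integer, and its mean is not $-1/2$. Hence $v=\bar v$. As $R$ is atomless, $\E\lfloor z-\rho R\rfloor$ is continuous in $z$, and $v(\rho)$ is the unique solution $y$ of $\E\lfloor\rho(y-R)\rfloor=-1/2$.

Put $\psi(t)=\Prob(R>\mu+t)-\Prob(R<\mu-t)$. Writing the expectation of an integer-valued variable as a sum of tail probabilities, we see that $v\equiv\mu$ is equivalent to
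\[
\Prob(R>\mu)+\sum_{j\ge1}\psi(jt)=\tfrac12\qquad\text{for all }t>0 .
\]
This holds if $R$ is symmetric. Conversely, suppose it holds. Since $\psi$ vanishes on $[1,\infty)$, taking $t=1$ gives $\Prob(R>\mu)=1/2$, so $\sum_{j\ge1}\psi(jt)=0$ for all $t>0$. If $\psi$ vanishes on $[t_0,\infty)$, this identity shows that it vanishes on $[t_0/2,\infty)$. By induction $\psi$ vanishes on $(0,\infty)$, so $R$ is symmetric.\qed

\subsection{Proof of Corollary~\ref{cor:thresholds}}\label{app:thresholds}

First assume Condition~\eqref{eq:regime}, and let $c_j=\int(y-\mu)^jq_\kappa(y)\dd y$. Let $\cE$ denote the rescaled error of $\eta^\lambda$. Integration by parts and Theorem~\ref{thm:main} give
\[
\int(z-\mu H)^2\,\big(\eta^\lambda(x)-\eta^\pi(x)\big)(\mathrm dz)=-\frac{2H^3}m\int(y-\mu)\,\cE(x,y)\dd y=\frac{H^3}m\big(c_2+o(1)\big).
\]
Combining this with Equation~\eqref{eq:value} and $V^\pi=\mu H+O(1)$, and reading $1/\infty$ as $0$,
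\begin{equation}\label{eq:var}
\Var\eta^\lambda(x)-\Var\eta^\pi(x)=\frac{H^3}m\Big(c_2-\frac{c_1^2}\kappa+o(1)\Big).
\end{equation}
Since $q_\kappa\neq0$, we have $c_2>0$. For finite $\kappa$, the Cauchy--Schwarz inequality is strict and gives $c_1^2<c_2\int q_\kappa\le c_2\kappa$. So the constant in Equation~\eqref{eq:var} is positive, which proves the last claim.

The three implications from right to left follow from Theorem~\ref{thm:source}, since the variances of two laws on $[0,H]$ differ by at most $4H$ times their $w_1$ distance. Conversely, suppose $m/H^a\not\to\infty$ for the relevant $a\in\{1,3/2,2\}$. Then along some subsequence $m=O(H^a)$ and Condition~\eqref{eq:regime} holds. Equation~\eqref{eq:w1} or~\eqref{eq:var} shows that the statement on the left fails along that subsequence.\qed

\subsection{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

Under $\Prob_x$, the variable $Y=\rho R+g(X')$ has a density of total variation at most $L/\rho$. The sawtooth $\sigma(t)=t-\lfloor t\rfloor-1/2$ has a primitive bounded by $1/8$ in absolute value. Integration by parts therefore gives $|\E_x\sigma(z-Y)|\le L/(8\rho)$ for all $z$. At $z=\M_x(Y)$, continuity gives $\E_x\lfloor z-Y\rfloor=-1/2$, that is, $z-\E_xY=\E_x\sigma(z-Y)$. Equation~\eqref{eq:average} now yields $|v(\rho)-\mu|\le L/(8\rho^2)$. By Equation~\eqref{eq:mass}, $\kappa_c\le\int_0^\infty\min(1,L/(4r^2))\dd r=\sqrt L$.\qed

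\section{Convergence of QTD with General Levels}\label{app:sa}

We show that for any levels in $(0,1)$, and step sizes as in Theorem~\ref{thm:source}, the iterates of Equation~\eqref{eq:qtd} almost surely satisfy
\[
\theta^0\le\liminf_k\theta_k\le\limsup_k\theta_k\le\theta^1
\]
in each coordinate. We prove the upper bound; the lower bound is symmetric.

Each increment is $\alpha_k$ times the sum of the drift $\tau_i-\Prob_x(R+\gamma\theta_k(X',J)<\theta_k(x,i))$ and a bounded martingale difference. We use the following consequence of \citet[Proposition~1.4]{benaim2005}, as do \citet{rowland2024}. Almost surely, for every $T>0$, the step-size-weighted sums of these differences over time windows of total step size at most $2T$ tend to zero uniformly as the start of the window tends to infinity.

Fix $c>0$ and let $T=(1-\gamma)c/8$. Each $\theta^1(x,i)$ is a greatest quantile, so there is $b\in(0,1)$ with
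\begin{equation}\label{eq:gap}
\Prob_x\big(R+\gamma\theta^1(X',J)<\theta^1(x,i)+T\big)\ge\tau_i+b\qquad\text{for all }(x,i).
\end{equation}
Split all sufficiently late times into consecutive windows of total step size in $[T,2T]$, on each of which the accumulated noise is at most $bT/2$. No coordinate moves by more than $2T$ within a window. Call $\theta_k(x,i)-\theta^1(x,i)$ the excess of a coordinate. Let $\Lambda$ be the largest excess at the start of a window, and suppose $\Lambda\ge c$.

A coordinate that starts with excess at most $\Lambda-3T$ ends with excess at most $\Lambda-T$. Any other coordinate has excess at least $\Lambda-5T$ throughout the window, while all excesses remain at most $\Lambda+2T$. Since $T+\gamma(\Lambda+2T)\le\Lambda-5T$, Equation~\eqref{eq:gap} shows that its drift is at most $-b$ throughout. It therefore ends with excess at most $\Lambda-bT/2$.

So the largest excess falls by at least $bT/2$ over each window that it starts at or above $c$, and it rises by at most $2T$ during any window. Its limit superior is thus at most $c+4T$. Letting $c\downarrow0$ along a sequence completes the proof.\qed

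\end{document}
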